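# Values Resilient to Delay: Deciding Value 1 under Every Delay in Büchi Games with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability with which a randomizing controller can win a game under delayed control as the delay grows. For controllers that remember their own pending actions, we prove that it is ExpTime-complete to decide whether a reachability or Büchi game has value 1 under every delay, and whether a safety or co-Büchi game has positive value under every delay. In both cases, a single exponential delay is decisive. Two nearby problems are undecidable: whether the value of a Büchi or co-Büchi game stays bounded away from 0 as the delay grows, and whether a reachability game has value 1 under every delay when the controller forgets her pending actions.

## 1 Introduction

A controller that is connected to its plant through sensors and a network acts on outdated observations. The size of the delay is often unknown when the controller is designed. One would therefore like to know whether a specification can be met however large the delay turns out to be.

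**Games under Delayed Control.** Chen et al. [5] model this situation by a game on a graph in which controller sees the play with a fixed delay. Fränzle, Winter, and Zimmermann [9] showed that sure winning in these games is interreducible with winning delay games, where the opponent is granted a lookahead [12, 14]. They concluded that sure winning under every delay is decidable for ω-regular conditions. For conditions given by deterministic parity automata, they also obtained an exponential delay that is *decisive*: a controller who can cope with it can cope with all delays.

The same authors showed that the correspondence fails once controller may randomize. Her pending actions are hidden from environment, whereas a lookahead reveals them. Together with Kröger, they later proved that every rational number in $[0,1]$ occurs as an optimal winning probability [8]. These works give no algorithms for winning probabilities.

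**Values.** The value of a game is the supremum of the winning probabilities that controller can guarantee. Values of games with an information lag go back to Scarf and Shapley [17], and Shmaya [18] proved determinacy in mixed strategies for Borel conditions. Value 1 means that every reliability requirement short of certainty can be met. This is strictly weaker than almost sure winning.

Under the smallest positive delay, a game under delayed control is a concurrent game, and value 1 is decidable [6, 7]. Under infinite delay, controller is blind. The problem then includes the value 1 problem for probabilistic automata, which is undecidable [11]; see [13] for a decidable class of games with a blind player. For each fixed delay, results on games with signals [1] decide almost sure winning for Büchi conditions. They do not decide value 1, and they treat only one delay at a time.

**Our Contributions.** We show that value 1 under *every finite* delay is decidable for Büchi conditions, although it is undecidable under infinite delay. In the first three results below, controller has perfect recall of her own actions. Equivalently, she plays a lottery over the pure strategies of [9].

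1. It is ExpTime-complete whether a reachability or Büchi game has value 1 under every delay, and an exponential delay is decisive (Theorem 1).
2. It is ExpTime-complete whether a safety or co-Büchi game has positive value under every delay. Again, an exponential delay is decisive, and a positive value decays at most exponentially with the delay (Theorem 2).
3. For Büchi games and for co-Büchi games, it is undecidable whether one positive probability can be guaranteed under all delays (Theorem 3). Thus, for Büchi games one can decide whether the limit of the values is 1, but not whether it is 0.
4. Read literally, the definition of randomized strategies in [9] hides controller's pending actions from herself. For such forgetful strategies, value 1 under every delay is undecidable already for reachability (Theorem 4).

The algorithms combine two known ideas. From delay games [12, 14] we take the division of a play into blocks that are summarized by sets of states. From concurrent games [6, 7] we take the principle that value 1 arises when risk can be made arbitrarily small compared to progress.

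The difficulty is that this comparison involves distributions over arbitrarily long queues of hidden actions. We never construct these distributions. Instead, we show that the *supports* of any successful counter-strategy satisfy a fixed-point condition that does not mention the delay. If the condition fails, the minimax theorem supplies the distributions, separately for each delay.

## 2 Preliminaries

### 2.1 Games under Delayed Control

As in [9], controller is "she" and environment is "he". We merge a move of controller and the answer of environment into one round.

A *game* $\mathcal G$ consists of a finite set $Q$ of $n$ states, an initial state $q_0$, finite nonempty action sets $A$ and $B$, a transition function $(q,a,b)\mapsto q\cdot ab$, and a set $F\subseteq Q$. In round $t=0,1,\dots$, controller plays $a_t\in A$, environment answers $b_t\in B$, and the play moves to $q_{t+1}=q_t\cdot a_tb_t$. For $u\in A^*$, let $\mathrm{Post}(q,u)$ be the set of states that can be reached from $q$ when controller plays $u$. We extend this to sets of states by union.

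Controller wins a play of a *reachability*, *safety*, *Büchi*, or *co-Büchi* game if it visits $F$ at least once, never, infinitely often, or finitely often, respectively. Conditions given by deterministic automata of these types reduce to this form by a product. By making $F$ absorbing, reachability games become Büchi games and safety games become co-Büchi games.

A delay $\delta=2k$ in the sense of [9] amounts to $k$ rounds, and we call $k$ the *lag*. A strategy for controller under lag $k$ draws $a_t$ from a distribution that depends on
$$a_0,\dots,a_{t-1}\quad\text{and}\quad b_0,\dots,b_{t-k-1}.$$
In particular, she knows $q_{t-k}$ in round $t\ge k$. A strategy for environment draws $b_t$ depending on all earlier actions, including $a_t$. The *value under lag $k$* is
$$\mathrm{val}_k(\mathcal G)=\sup_\sigma\inf_\tau \Pr\nolimits^{\sigma,\tau}(\text{controller wins}),$$
where $\sigma$ ranges over her strategies under lag $k$ and $\tau$ over his strategies.

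**Remark 1.**
1. The sequence $\mathrm{val}_k(\mathcal G)$ is non-increasing in $k$.
2. By Kuhn's theorem, strategies are equivalent to lotteries over pure strategies. So both players may use private random memory, and a guarantee for a fixed strategy only has to be checked against pure strategies of the opponent.
3. If controller uses a pure strategy under lag $k$, then the play up to $q_t$ determines $a_t,\dots,a_{t+k}$.

**Example 1.** The following is the hide-or-run game (see [7]). In round 0, environment moves the play to *calm* or to *storm*. In *calm*, the action *go* reaches the target, while *wait* lets him choose again. In *storm*, *wait* reaches the target and *go* leads to a losing sink.

By playing *go* with probability $\varepsilon$ in each round, controller wins with probability at least $1-\varepsilon$. So the value is 1 under every lag. However, no strategy wins almost surely under a lag $k\ge1$. If environment keeps choosing *calm*, there must be a first round $t\ge1$ in which she goes with positive probability, and he can choose *storm* in round $t-1$.

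### 2.2 Trading Risk for Progress

Both algorithms use the following form of a standard argument for concurrent Büchi games [6]. Think of $V_j$ as progress and of $X_j$ as failure in the $j$-th phase of a play.

**Lemma 1.** *Let $(\mathcal F_j)_{j\ge0}$ be a filtration and $V_j,X_j\in\mathcal F_{j+1}$. Let $v_j$ be the number of $i\le j-2$ for which $V_i$ occurs. Let $\varepsilon>0$ and $\eta\colon\mathbb N\to(0,1]$. Suppose that, whenever none of $X_0,\dots,X_{j-1}$ has occurred,*
$$\Pr(V_j\mid\mathcal F_j)\ \ge\ \eta(v_j)+\frac{2^{v_j}}{\varepsilon}\Pr(X_j\mid\mathcal F_j).$$
*Then infinitely many $V_j$ occur with probability at least $1-3\varepsilon$.*

*Proof.* Summing over the first failure shows that some $X_j$ occurs with probability at most $\varepsilon\,\mathbb E\sum_j2^{-v_j}\mathbf 1_{V_j}$. If $j$ is the $r$-th index for which $V_j$ occurs, then $v_j\ge\max(0,r-2)$. So the sum is at most 3.

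If no $X_j$ and only finitely many $V_j$ occur, then $v_j$ is eventually constant, and hence $\sum_j\Pr(V_j\mid\mathcal F_j)=\infty$. By the conditional Borel–Cantelli lemma, this case has probability 0. ∎

## 3 From Games under Delayed Control to Fixed Points

We give two transformations, one for value 1 and one for positive value. Neither depends on the lag.

In the first, a nonempty set $R\subseteq Q$ stands for a situation in which the current state is random with support $R$ and controller does not know it. Environment tries to avoid $F$ until controller lets him reach a situation that is already known to cost her a fixed probability.

**Transformation 1.** Let $\mathcal G$ be a Büchi game. An *$a$-spread* of a nonempty set $P\subseteq Q$ is a set $P'\subseteq\mathrm{Post}(P,a)$ that meets $\mathrm{Post}(p,a)$ for every $p\in P$.

The *spreading game from $R$* is a game of perfect information. A position consists of nonempty sets $(P_q)_{q\in R}$ and a flag. Initially, $P_q=\{q\}$ and the flag is down. In each step, controller picks $a\in A$, and environment replaces every $P_q$ by an $a$-spread of it. The flag is raised permanently when one of the new sets meets $F$. There are at most $H=2^{n^2+1}$ positions.

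Let $\mathcal L$ and $\mathcal E$ be families of nonempty subsets of $Q$. A position is

- a *strike* if $P_q\in\mathcal L$ for some $q\in R$;
- a *pass* if it is not a strike, the flag is down, and $P_q\in\mathcal E$ for all $q\in R$.

Let $\mathrm{Pre}(\mathcal L,\mathcal E)$ contain the sets $R$ from which environment can force a strike or a pass after at least one step. If he can, then he can do so within $H$ steps. The operator is monotone in both arguments. Let $\mathcal E(\mathcal L)$ be the greatest fixed point of $\mathrm{Pre}(\mathcal L,\cdot)$, and define
$$\mathcal L_0=\emptyset,\qquad \mathcal L_{j+1}=\{R\subseteq Q\mid R\text{ has a subset in }\mathcal E(\mathcal L_j)\}.$$
This increasing sequence reaches its limit $\mathcal L_*$ after fewer than $2^n$ steps.

We show that $\{q_0\}\in\mathcal L_*$ holds exactly if the value is below 1 under some lag.

**Lemma 2.** *If $\{q_0\}\in\mathcal L_*$, then $\mathrm{val}_k(\mathcal G)\le1-|B|^{-2^{n+1}H}$ for every $k\ge2H$.*

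*Proof.* The *level* of a set $R\in\mathcal E(\mathcal L_*)$ is the least $j$ with $R\in\mathcal E(\mathcal L_j)$. Levels are below $2^n$. The set $\{q_0\}$ has a level, as it is a singleton in $\mathcal L_*$.

For each $R$ of level $j$, fix a strategy that forces a strike or a pass with respect to $(\mathcal L_j,\mathcal E(\mathcal L_j))$ within $H$ steps. In a pass, all $P_q$ have level at most $j$. For each strike, fix a state $q^*\in R$ and a set $R^*\subseteq P_{q^*}$ of level less than $j$.

Environment plays $\mathcal G$ in blocks. Block $i$ starts in a state $p_i$ and with a set $R_i\ni p_i$ that has a level, where $R_0=\{q_0\}$. He feeds controller's actions into the spreading game from $R_i$ and follows the fixed strategy there. In $\mathcal G$, he chooses uniformly among the answers that lead into the new set $P_{p_i}$. Such answers exist by the definition of a spread. The block ends at the first strike or pass.

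- After a pass, he continues with $R_{i+1}=P_{p_i}$.
- After a strike, he continues with $R_{i+1}=R^*$ if $p_i=q^*$ and $p_{i+1}\in R^*$. Otherwise he gives up.

Levels never increase and every strike lowers the level, so there are fewer than $2^n$ strikes. No block ending in a pass enters $F$. Hence environment wins every play in which he does not give up.

Fix a pure strategy of controller under lag $k\ge2H$. Let $T_i=\{q^*\}$ if block $i$ ends in a strike, and $T_i=R_i$ otherwise. Let $G_i$ be the event that he starts block $i$ without having given up and that $p_i\in T_i$. The event $G_0$ is certain.

Let $h_i$ be the play up to $p_i$, and assume $G_i$. By Remark 1, $h_i$ determines her next $2H$ actions. It therefore determines the course of the spreading game in block $i$, the set $R_{i+1}$, and the course of the spreading game from $R_{i+1}$ in the next block. So it also determines $T_{i+1}$. For the final set $P_{p_i}$ of block $i$, we have
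$$\emptyset\ne T_{i+1}\subseteq R_{i+1}\subseteq P_{p_i},$$
and $G_{i+1}$ holds if and only if $p_{i+1}\in T_{i+1}$.

Given $h_i$, the state $p_{i+1}$ lies in $P_{p_i}$ and takes each value there with probability at least $|B|^{-H}$. Thus $\gamma_i=\Pr(G_{i+1}\mid h_i)\ge|B|^{-H}$. If neither of the two spreading games ends in a strike, then $T_{i+1}=P_{p_i}$ and $\gamma_i=1$. So $\gamma_i<1$ holds for fewer than $2^{n+1}$ indices along any play.

The random variable $\mathbf 1_{G_i}/(\gamma_0\cdots\gamma_{i-1})$ has expectation 1 and is at most $|B|^{2^{n+1}H}$. Hence $\Pr(G_i)\ge|B|^{-2^{n+1}H}$ for all $i$. The events $G_i$ decrease, and on their intersection he never gives up. ∎

The converse is the main step.

**Lemma 3.** *If $\{q_0\}\notin\mathcal L_*$, then $\mathrm{val}_k(\mathcal G)=1$ for every $k$.*

*Proof.* By monotonicity, it suffices to consider $k\ge1$. Call a nonempty set *viable* if it is not in $\mathcal L_*$. Let $\mathcal E^0$ contain all nonempty sets, and let $\mathcal E^{i+1}=\mathrm{Pre}(\mathcal L_*,\mathcal E^i)$. For $N=2^n$ we have $\mathcal E^N=\mathcal E(\mathcal L_*)$. Hence no viable set has a subset in $\mathcal E^N$.

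A *$0$-plan* is a viable set $R$. Executing it from a state $q$ takes no time, and it *fails* if $q\notin R$. An *$(i+1)$-plan* is a pair $(u,(\pi_q)_{q\in Q})$ of a word $u\in A^k$ and $i$-plans $\pi_q$. To execute it from $q$, controller plays $u$ and then executes $\pi_q$ from the state reached. The continuation depends on the state *before* $u$, which she knows once $u$ has been played. So plans can be executed under lag $k$. An execution *makes progress* if one of its rounds leads to a state in $F$.

*Step 1: For every viable $R$ and every $i$, some $i$-plan never fails from a state in $R$.*

For $i=0$, take $R$. For the induction step, note that $R\notin\mathrm{Pre}(\mathcal L_*,\mathcal E(\mathcal L_*))$. So always choosing the largest spread does not force a strike after $k$ steps. Hence there is a $u\in A^k$ such that $\mathrm{Post}(q,u)$ is viable for all $q\in R$. For these $q$, let $\pi_q$ be a plan that never fails from $\mathrm{Post}(q,u)$. The other $\pi_q$ are arbitrary.

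An *opponent* is a probability distribution over pairs of a starting state and a pure strategy of environment for the relevant number of rounds. Its *support* is the set of starting states with positive probability. It is *$i$-guarded* if every $i$-plan that fails against it with probability 0 also makes progress against it with probability 0.

*Step 2: The support $R$ of an $i$-guarded opponent belongs to $\mathcal E^i$.*

This is trivial for $i=0$, so let $i\ge1$. For $q\in R$ and $w\in A^{\le k}$, let $P_q(w)$ be the set of states that have positive probability after controller plays $w$, given that the starting state is $q$. Then $P_q(wa)$ is an $a$-spread of $P_q(w)$. So these sets define a strategy for environment in the spreading game from $R$. We show that every $u\in A^k$ leads to a strike or a pass with respect to $(\mathcal L_*,\mathcal E^{i-1})$.

Suppose that $u$ does not lead to a strike. Then all $P_q(u)$ are viable. By Step 1, choose $(i-1)$-plans $\pi_q$ that never fail from $P_q(u)$. The plan $(u,(\pi_q)_q)$ fails with probability 0, so it makes progress with probability 0. Thus the flag is down after $u$.

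Now fix $q\in R$. Conditioned on the starting state $q$, the state after $u$ and environment's remaining strategy form an opponent with support $P_q(u)$. Let $\pi$ be an $(i-1)$-plan that fails against this opponent with probability 0. Replacing $\pi_q$ by $\pi$ in the plan above gives an $i$-plan that fails against the original opponent with probability 0. That plan makes progress with probability 0, and hence so does $\pi$. The new opponent is therefore $(i-1)$-guarded, and $P_q(u)\in\mathcal E^{i-1}$ by induction. So $u$ leads to a pass.

*Step 3: For every viable $R$ and every $c>0$, there are $\eta_{R,c}>0$ and a lottery over $N$-plans such that*
$$\Pr(\text{progress})\ \ge\ \eta_{R,c}+c\cdot\Pr(\text{failure})$$
*holds from every state in $R$ against every strategy of environment.*

Consider the finite zero-sum game in which controller picks an $N$-plan, and environment simultaneously picks a state in $R$ and a pure strategy for $Nk$ rounds. Her payoff is $\mathbf 1_{\text{progress}}-c\,\mathbf 1_{\text{failure}}$.

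If the value of this game were at most 0, then an optimal mixed strategy of environment would be an $N$-guarded opponent. By Step 2, its support would be a subset of $R$ in $\mathcal E^N$, which is impossible. So the value is positive, and the minimax theorem gives the lottery.

*Step 4: The strategy.*

Fix $\varepsilon>0$. Controller plays in phases of $Nk$ rounds. Phase $j$ starts with a viable set $R_j$, where $R_0=\{q_0\}$. Let $v_j$ count the phases $i\le j-2$ that made progress. She knows $v_j$, because these phases ended at least $k$ rounds ago. She draws a plan from the lottery for $R_j$ and $c=2^{v_j}/\varepsilon$ and executes it. The $0$-plan at which the execution ends is $R_{j+1}$.

As long as no phase has failed, phase $j$ starts in a state of $R_j$. So Lemma 1 applies, with $\mathcal F_j$ generated by everything before phase $j$ and with $\eta(v)=\min_R\eta_{R,2^v/\varepsilon}$. The play visits $F$ infinitely often with probability at least $1-3\varepsilon$. ∎

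The second transformation computes the states from which the value is positive under every lag. Suppose that this is already known for the states in $L$. Controller plays at random without observing the play, and she maintains two sets $S$ and $T$. While the play stays in $S$, it avoids $F$. If it leaves $S$, it enters $T$, and she has a chance of keeping it in $L$ until she notices.

**Transformation 2.** Let $\mathcal G$ be a co-Büchi game and $L\subseteq Q$. A *frame* is a pair $(S,T)$ with $S\subseteq Q$ and $T\subseteq L$. An *edge* from $(S,T)$ consists of an action $a$ and a frame $(S',T')$ with
$$\mathrm{Post}(S,a)\subseteq(S'\setminus F)\cup T'.$$
It *serves* $q\in T$ if $\mathrm{Post}(q,a)\subseteq T'$. A family $\mathcal P$ of frames *sustains* $(S,T)$ if there is an edge from $(S,T)$ into $\mathcal P$, and every $q\in T$ is served by some edge from $(S,T)$ into $\mathcal P$.

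Let $\mathcal P^0$ contain all frames, and let $\mathcal P^{i+1}$ contain the frames sustained by $\mathcal P^i$. Then $\mathcal P(L)=\mathcal P^{4^n}$ is the greatest fixed point of this iteration. Define
$$L_0=\emptyset,\qquad L_{j+1}=\bigcup\{S\cup T\mid(S,T)\in\mathcal P(L_j)\}.$$
Since $\mathcal P(L)$ is monotone in $L$, this sequence increases and has the limit $L_*=L_n$.

**Lemma 4.** *If $q_0\in L_*$, then $\mathrm{val}_k(\mathcal G)\ge n^{-n(k+1)}$ for every $k$.*

*Proof.* We show by induction on $j$ that controller can guarantee probability $n^{-j(k+1)}$ from every state in $L_j$. There is nothing to prove for $j=0$.

For each frame in $\mathcal P(L_j)$, fix between 1 and $n$ edges into $\mathcal P(L_j)$ that together serve all states of its second component. Let the play start in $S_0\cup T_0$, where $(S_0,T_0)\in\mathcal P(L_j)$. In round $t$, controller picks one of the fixed edges from $(S_t,T_t)$ uniformly. She plays its action and calls its frame $(S_{t+1},T_{t+1})$.

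Call time $t$ *regular* if $q_t\in S_t$ and, in case $t>0$, also $q_t\notin F$. If all times are regular, she wins. Otherwise, let $t$ be the first irregular time. Then $q_t\in T_t$. With conditional probability at least $n^{-k}$, each of her edges in rounds $t,\dots,t+k-1$ serves the current state. In that case, $q_{t+k}\in T_{t+k}\subseteq L_j$.

In round $t+k$ she notices that time $t$ was irregular. She guesses $q_{t+k}$ uniformly from $L_j$ and switches to the strategy that the induction hypothesis gives for her guess. So she wins with conditional probability at least $n^{-k}\cdot n^{-1}\cdot n^{-j(k+1)}$. ∎

**Lemma 5.** *If $q_0\notin L_*$, then $\mathrm{val}_k(\mathcal G)=0$ for every $k\ge4^n$.*

*Proof.* Let $Z=Q\setminus L_*$ and $N=4^n$. All frames are taken with respect to $L_*$.

We first show that environment can stay in $Z$. Every $p\in L_*$ occurs in a frame of $\mathcal P(L_*)$, so it has an action $a$ with $\mathrm{Post}(p,a)\subseteq L_*$. Hence the frame $(\emptyset,L_*)$ sustains itself and belongs to $\mathcal P(L_*)$. If $\mathrm{Post}(q,a)\subseteq L_*$ for some $q$ and $a$, then this frame also sustains $(\{q\},\emptyset)$, and so $q\in L_*$. Thus, from a state in $Z$, every action has an answer that leads to $Z$.

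Fix $q\in Z$ and $c>0$. Consider the finite game in which controller picks a word in $A^N$, and environment simultaneously picks a pure strategy for $N$ rounds from $q$. He *makes progress* if some round leads to $F$, and he *fails* if the last state is in $L_*$. His payoff is $\mathbf 1_{\text{progress}}-c\,\mathbf 1_{\text{failure}}$. We claim that the value of this game is positive.

Suppose not, and let $U\subseteq A^N$ be the support of an optimal mixed strategy of controller. Then:

> (∗) A strategy of environment that fails against no word in $U$ makes progress against no word in $U$.

Below, $w$ and $wa$ range over prefixes of words in $U$. Define $T(w)=L_*$ if $|w|=N$. For shorter $w$, let $T(w)$ contain the states $p$ such that $\mathrm{Post}(p,a)\subseteq T(wa)$ for some $a$. Since environment can stay in $Z$, we have $T(w)\subseteq L_*$. From a state outside $T(w)$, he can stay outside these sets along every continuation of $w$ in $U$, and thereby avoid failure.

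Let $S(w)=\{q\}$ for the empty word, and let $S(wa)=\mathrm{Post}(S(w),a)\setminus T(wa)$. Assume that $S(w)$ meets $F$ for some nonempty $w$. Then environment can steer along $w$ to that state without entering the sets $T$. He can also keep avoiding them afterwards, or as soon as controller deviates from $w$. This contradicts (∗).

So each action $a$ with the frame $(S(wa),T(wa))$ is an edge from $(S(w),T(w))$, and these edges serve all of $T(w)$. By backward induction, $(S(w),T(w))\in\mathcal P^{N-|w|}$. For the empty word this gives $q\in L_*$, a contradiction. The claim follows.

Now let $k\ge N$ and $\varepsilon>0$. Environment plays in phases of $N$ rounds. In phase $j$, unless he has already failed, he uses an optimal mixed strategy for the current state and $c=2^{v_j}/\varepsilon$, with $v_j$ as in Lemma 1. Under a pure strategy of controller, her actions in a phase are determined at its start. So Lemma 1 applies, and the play visits $F$ infinitely often with probability at least $1-3\varepsilon$. ∎

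## 4 Results

The transformations yield the upper bounds. Both lower bounds use one encoding of alternating machines, which follows the approach of Klein and Zimmermann [14].

Acceptance by alternating Turing machines with polynomial space is ExpTime-hard [3]. Fix such a machine $M$ and an input. We may assume the following:

- Configurations are words of length $m$, and all computations on the input halt within some number $\ell$ of steps.
- Every non-halting configuration has a $0$-successor and a $1$-successor.
- Letter $j$ of the $d$-successor is determined by $d$ and the letters $j-1,j,j+1$.

Call a reachable configuration *bad* if $M$ does not accept from it.

Controller writes a sequence $d_0c_0d_1c_1\cdots$, one letter per round. Each $c_i$ is a configuration, and the *claim* $d_i\in\{0,1,\mathit{copy},\mathit{reset}\}$ says how it arises from $c_{i-1}$. We require $d_0=\mathit{reset}$, and every reset must be followed by the initial configuration. The arena checks this and the format. It also stores the machine state of the current configuration.

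In the round of $d_i$, environment picks a position $j_i$. The arena stores the three letters around $j_i$ in $c_i$ and checks letter $j_i$ of $c_{i+1}$ against the claim $d_{i+1}$. Detected errors and rejecting configurations lead to a losing sink. At most two checks are pending at any time, so the arena has polynomial size.

Under a lag $k\ge2m+1$, controller writes all of $c_id_{i+1}c_{i+1}$ without knowing $j_i$. So if environment picks positions uniformly, a false claim is detected with probability at least $1/m$.

### 4.1 Controller's View

**Theorem 1.** *Let controller use strategies with perfect recall.*

1. *The following problem is ExpTime-complete, and it is hard already for reachability games: Given a Büchi game $\mathcal G$, is $\mathrm{val}_k(\mathcal G)=1$ for every $k$?*
2. *Let $\mathcal G$ be a Büchi game with $n$ states, and let $k_0=2^{n^2+2}$. If $\mathrm{val}_{k_0}(\mathcal G)=1$, then $\mathrm{val}_k(\mathcal G)=1$ for every $k$. Otherwise, $\mathrm{val}_k(\mathcal G)\le1-|B|^{-2^{n^2+n+2}}$ for every $k\ge k_0$.*

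*Proof.* Lemmas 2 and 3 give the second item. They also show that it suffices to test whether $\{q_0\}\notin\mathcal L_*$. Computing $\mathcal L_*$ takes $2^{O(n)}$ evaluations of $\mathrm{Pre}$. Each evaluation solves fewer than $2^n$ reachability games of size $2^{O(n^2)}|A|$. This proves membership in ExpTime.

For hardness, allow *reset* only as $d_0$. The target is reached when an accepting configuration is completed without a detected error. With every claim other than *copy*, environment also picks a bit, which the arena stores. If the configuration that follows is universal, then controller's next claim other than *copy* must equal this bit.

If $M$ accepts, controller follows an accepting strategy of $M$ and copies each configuration until she has seen the bit. This wins surely under every lag.

If $M$ does not accept, environment picks positions uniformly, and he picks bits that keep the correct configurations bad. A pure strategy of controller can then reach the target only after a false claim. For $k\ge2m+1$, whether $d_{i+1}$ will be her first false claim is determined before $j_i$ is drawn. So that claim is detected with probability at least $1/m$, and $\mathrm{val}_k\le1-1/m$. ∎

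**Remark 2.** The decisive delay cannot be polynomial. By [9, Theorem 4], there are safety games of size polynomial in $r$ that controller wins surely under delay $2^r$, but not under delay $2^r+2$. Safety games are also Büchi games, and for them value 1 coincides with sure winning. Indeed, if controller does not win surely, then by König's lemma there is an $N$ such that each of her pure strategies admits a play that is lost within $N$ rounds. Uniformly random answers produce this play with probability at least $|B|^{-N}$.

### 4.2 Environment's View

Environment can win with probability arbitrarily close to 1 under some delay exactly if the value is 0 under that delay. This too is decidable, for the complementary class of conditions.

**Theorem 2.** *Let controller use strategies with perfect recall.*

1. *The following problem is ExpTime-complete, and it is hard already for safety games: Given a co-Büchi game $\mathcal G$, is $\mathrm{val}_k(\mathcal G)>0$ for every $k$?*
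2. *Let $\mathcal G$ be a co-Büchi game with $n$ states. If $\mathrm{val}_{4^n}(\mathcal G)>0$, then $\mathrm{val}_k(\mathcal G)\ge n^{-n(k+1)}$ for every $k$.*

*Proof.* Lemmas 4 and 5 give the second item and reduce the problem to testing $q_0\in L_*$. There are at most $4^n$ frames, so this takes exponential time.

For hardness, forbid *copy*, and require a reset after every accepting configuration. Only the losing sink is unsafe. In the last round of a configuration, environment may *bet against* a set $D$ of claims. The available sets are:

- $\{\mathit{reset}\}$, at every configuration;
- $\{0,1\}$, at an existential configuration;
- $\{0\}$ and $\{1\}$, at a universal configuration.

After a bet, the play moves to a safe sink if the next claim is in $D$, and to the losing sink otherwise.

If $M$ accepts, controller writes correct configurations. She chooses uniformly among *reset* and the successors permitted by an accepting strategy of $M$. She can only lose through a bet, and she wins any bet with probability at least $1/3$. So $\mathrm{val}_k\ge1/3$ for every $k$.

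Suppose that $M$ does not accept. Fix $\varepsilon>0$ and a strategy of controller under a lag $k\ge2m+1$. Environment picks positions uniformly. He bets as soon as her strategy gives some available set $D$ probability less than $\varepsilon$. This probability does not depend on his current action, so she survives the bet with probability less than $\varepsilon$.

While he does not bet, every available set has probability at least $\varepsilon$. So, almost surely, a play that reaches no sink contains infinitely many resets. Moreover, at a bad non-halting configuration she claims a bad successor with probability at least $\varepsilon$. She then either writes it correctly or is caught with probability at least $1/m$.

Hence, after each reset, a bet or a loss occurs within $\ell$ further configurations with probability at least $(\varepsilon/m)^{\ell}$. One of the two thus happens almost surely, and she wins with probability at most $\varepsilon$. So $\mathrm{val}_k=0$. ∎

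## 5 Refining the Question: Limits and Forgetful Strategies

We now show that a small change to either problem makes it undecidable.

### 5.1 The Limit of the Values

Theorem 1 decides whether $\lim_k\mathrm{val}_k(\mathcal G)=1$. Theorem 2 does not decide whether this limit is positive, since its lower bound depends on $k$.

It is convenient to use random transitions. They can be removed by jointly controlled lotteries (cf. [4]).

**Remark 3.** Let the transition of round $t$ also depend on a fair $d$-sided die. It is rolled after $b_t$, and controller learns the result together with $b_t$. To remove the die, let every action carry a residue modulo $d$. The roll of round $t$ is the sum of the residues of $b_t$ and $a_{t+1}$, and the arena applies each transition one round late.

For $k\ge1$, each of these two residues is chosen without knowledge of the other. So either player can make the rolls fair and independent by drawing residues uniformly, and both learn each roll at the same time as before. Hence $\mathrm{val}_k$ is unchanged for $k\ge1$.

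The next proof compares two exponentially small probabilities by repeating an experiment, an idea that goes back to Freivalds [10]. Here, the delay sets the length of the experiment.

**Theorem 3.** *Let controller use strategies with perfect recall. For Büchi games, and also for co-Büchi games, it is undecidable whether $\lim_k\mathrm{val}_k(\mathcal G)>0$. This holds even for games with $\mathrm{val}_k(\mathcal G)\ge1/(k+2)$ for all $k\ge1$.*

*Proof.* Given a probabilistic automaton $\mathcal A$ over $\Sigma$ with rational probabilities, it is undecidable whether some word $w$ has acceptance probability $\mathcal A(w)>1/2$ [16, 11]. Add to $\mathcal A$ an unreachable accepting state $\star$ that loops on all letters. Let $P$ be the resulting state set and $p_0$ the initial state.

The game has the states in $P$, two *rest states* idle and paid, states bad and off, and sinks win and lose. It starts in idle. Controller's actions have the following effects.

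| | $a\in\Sigma$ | $\#$ | fire | cash |
|---|---|---|---|---|
| idle, paid | idle | idle | lose | paid |
| $p\in P$ | ½: bad; ½: a step of $\mathcal A$ | ½: bad; ½: $p_0$ if $p$ is accepting, off if not | win | lose |
| bad | ½: bad; ½: off | ¼: bad; ¾: off | lose | lose |
| off | off | off | idle | lose |

Environment has the actions *stay* and *enter*. The action *enter* redirects any move into a rest state to $\star$. Otherwise his actions have no effect.

The Büchi condition asks for infinitely many visits to {paid, win}. The co-Büchi condition asks that the play eventually stays in {idle, paid, win}. The following arguments apply to both.

Suppose that the play is in a state of $P$ and controller plays a fixed word over $\Sigma\cup\{\#\}$. Let $g$ be the probability of being in $P$. While $g>0$, let $z$ be the probability of being in bad, divided by $g$. Initially, $g=1$ and $z=0$. A letter acts as follows:
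$$(g,z)\mapsto\Big(\frac g2,\ z+1\Big)\ \text{ for }a\in\Sigma,\qquad (g,z)\mapsto\Big(\frac{\alpha g}2,\ \frac{z/2+1}{\alpha}\Big)\ \text{ for }\#.\tag{1}$$
Here $\alpha$ is the probability of an accepting state, conditioned on being in $P$. For every $\#$ except the first, $\alpha=\mathcal A(w)$, where $w$ is the word played since the previous $\#$.

*Case 1: $\mathcal A(w)>1/2$ for some $w$.*

Let $\lambda=1/(2\mathcal A(w))<1$. Start in $\star$ and play any factor of $(w\#)^\omega$ of length $k\ge1$. By (1), each letter multiplies $g$ by at least $1/4$, and each $\#$ maps $z$ to at most $\lambda z+2$. So at the end,
$$g\ge4^{-k}\qquad\text{and}\qquad z\le C:=\frac{|w|+2}{1-\lambda}+|w|.$$

Controller plays fire in round $t$ if $q_{t-k}$ resulted from a redirection. Otherwise, she plays cash with probability $4^{-k}/(2k)$, and letter $t$ of $(w\#)^\omega$ with the remaining probability.

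Every redirection starts an excursion of $k$ rounds followed by fire. She plays cash during these $k$ rounds with probability at most $4^{-k}/2$. So the excursion ends in win with some probability $x\ge4^{-k}/2$, and in lose with probability at most $4^{-k}/2+Cx\le(C+1)x$. Only excursions lead to a sink. Hence $\Pr(\text{lose})\le(C+1)\Pr(\text{win})$, and so $\Pr(\text{lose})\le(C+1)/(C+2)$.

Almost surely there are only finitely many excursions. So almost every play that reaches no sink eventually stays in the rest states and visits paid infinitely often. Thus $\mathrm{val}_k\ge1/(C+2)$, and $C$ does not depend on $k$.

For arbitrary $\mathcal A$, she can repeat one letter of $\Sigma$ instead of $w\#$. The same argument then applies with $C=k$, which gives $\mathrm{val}_k\ge1/(k+2)$.

*Case 2: $\mathcal A(w)\le1/2$ for all $w$.*

Let $k\ge2$. Environment plays *enter* with probability $1/k^2$, independently in each round. Fix a pure strategy of controller and a round $t$. Let $t'=\max(0,t-k)$ and condition on the play up to $q_{t'}$. This determines $a_{t'},\dots,a_t$. We claim that
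$$\Pr(q_t\in P)\le\frac2k\,\Pr(q_t\in\{\text{bad},\text{idle},\text{paid}\}).\tag{2}$$

Assume first that fire or cash occurs among $a_{t'},\dots,a_{t-1}$. The last such action sends every state to a sink or, unless it is redirected, to a rest state. Let $\mu$ be the probability that it does not lead to a sink. From that round to round $t-1$, environment plays *enter* at least once with probability at most $1/k$. So $q_t\in P$ has probability at most $\mu/k$, and a rest state has probability at least $\mu(1-1/k)$. This gives (2). The same argument with $\mu=1$ applies if neither action occurs and $q_{t'}$ is a rest state.

In the remaining case, $t'=t-k$ and all $k$ actions are in $\Sigma\cup\{\#\}$. We may assume that the left side of (2) is positive, so that $q_{t'}\in P$. By (1), each letter increases $z$ by at least 1, except that the first $\#$ may first halve it. So $z\ge k/2$ at the end, which is (2).

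Summing (2) over the rounds in which she fires gives $\Pr(\text{win})\le\frac2k\Pr(\text{lose})\le\frac2k$.

It remains to show that she almost never wins otherwise. A play stays in the rest states forever with probability 0. Further, $a_t$ does not depend on $b_{t-1}$. So for $t\ge1$,
$$\Pr(q_{t+1}=\text{paid})\le\Pr(a_t=\text{cash},\ q_t\text{ is a rest state})\le k^2\Pr(a_t=\text{cash},\ q_t=\star).$$
The events on the right lead to lose, so they are disjoint for different $t$. Hence paid is almost surely visited only finitely often. Thus $\mathrm{val}_k\le2/k$, and the limit is 0. ∎

### 5.2 Forgetful Strategies

Call a strategy under lag $k$ *forgetful* if it draws the first $k$ actions jointly, and every later action $a_t$ from a distribution that depends only on the play up to $q_{t-k}$. This is the definition in [9, Section 5], read literally. For pure strategies it makes no difference, since controller can recompute her pending actions.

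A forgetful controller who randomizes must draw her pending actions independently, much like a team without shared randomness [2]. This lets environment compare products of her probabilities, that is, sums of their logarithms.

Let $V=\{y_1,y_2,u,s,r\}$, and let $V'$ be a primed copy of $V$. A *constraint graph* is a finite directed multigraph with distinct initial and final vertices. Each edge carries inequalities of the form $\sum_{v\in X}v<\sum_{v\in Y}v$ with $X,Y\subseteq V\cup V'$.

A *run* is a path $e_0\cdots e_{\ell-1}$ from the initial to the final vertex, together with vectors $c_0,\dots,c_\ell\in[0,\infty)^V$. It must satisfy the inequalities of each $e_j$ when $V$ is read in $c_j$ and $V'$ in $c_{j+1}$.

**Lemma 6.** *It is undecidable whether a constraint graph has a run.*

*Proof.* We reduce from the halting problem for two-counter machines started with empty counters [15]. Every edge carries $s'<r'$ and $s'+r'<s$, which imply $s'<s/2$.

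The graph begins with a path of four edges. All four carry $u<u'$. The first also carries $s<u$, and the last also carries $y_1'<s'$ and $y_2'<s'$. After these edges, $u>16s$ and $y_i<s$.

The rest of the graph is the control graph of the machine, with the halting state as final vertex. Write $E\approx E'$ for the two inequalities $E<E'+s$ and $E'<E+s$. Every transition carries $u'\approx u$, and for each counter $i$:

- $y_i'\approx y_i$, or $y_i'\approx y_i+u+u'$, or $y_i'+u+u'\approx y_i$, if the counter is unchanged, incremented, or decremented, respectively;
- $y_i<u$ if the transition requires the counter to be zero, and $u<y_i$ if it requires it to be positive.

A halting computation gives a run. Let $u$ increase from $1/2$ to 1 along the first four edges and then stay 1. Let $y_i$ be twice the value of counter $i$, and let $s=4^{-j-1}$ and $r=2s$ in $c_j$.

Conversely, take a run. Drop its first four edges and number the remaining vectors $0,\dots,\ell$. Then $s_{j+1}<s_j/2$, $|u_j-u_\ell|\le2s_j$, and $u_j>14s_0$. Fix a counter, write $y^{(j)}$ for the value of its variable in vector $j$, and let $n_j$ be the sum of its first $j$ updates. Step $j$ changes $y^{(j)}-2n_ju_\ell$ by at most $s_j+2s_j+2s_{j+1}\le4s_j$. Hence
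$$|y^{(j)}-2n_ju_\ell|\le9s_0.$$
If $n_j\le0$, then $y^{(j)}\le9s_0<u_j$. If $n_j\ge1$, then $y^{(j)}>u_\ell+5s_0>u_j$. So all tests along the path are correct, and the machine halts. ∎

**Theorem 4.** *Let controller be restricted to forgetful strategies. Then it is undecidable whether a reachability game has value 1 under every lag. The same holds for the single lag 11.*

*Proof.* We turn a constraint graph into a game that is played in blocks of six rounds. The first two blocks are ignored.

In the first round of a block, controller names an edge or plays *end*. In the other five rounds she plays one bit for each variable, where any action other than 1 counts as 0. The arena follows the named edges from the initial vertex. Playing *end* at the final vertex wins. Playing *end* elsewhere, or anything else that is not an edge from the current vertex, loses.

When she names an edge, environment may challenge one of its inequalities or one variable in $V\cup V'$. The arena then stops following edges and watches the next 11 rounds. The bits of the current block stand for $V$, and those of the next block for $V'$.

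- If he challenged $\sum_Xv<\sum_Yv$, she wins if all bits in $X$ are 1 but not all bits in $Y$ are. She loses if all bits in $Y$ are 1 but not all bits in $X$ are.
- If he challenged a variable, she wins if its bit is 1.

In all other cases, the arena waits for the completion of a block that starts with *end*, which may be the second watched block. It then restarts at the initial vertex.

Suppose that there is a run. Controller repeats the sequence $e_0,\dots,e_{\ell-1},\mathit{end}$ forever. In block $j$ of each repetition, she sets the bit of $v$ to 1 with probability $\varepsilon^{c_j(v)}$, independently of everything else. These distributions depend only on the round number, so the strategy is forgetful under every lag.

An unchallenged repetition wins. A challenged variable wins with positive probability and never loses. If the two sides of a challenged inequality have values $\xi<\zeta$, she wins with probability at least $\varepsilon^\xi-\varepsilon^\zeta>0$ and loses with probability at most $\varepsilon^\zeta$. There are only finitely many possible challenges. So the play is almost surely decided, and her probability of losing tends to 0 with $\varepsilon$. The value is 1 under every lag.

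Now suppose that there is no run, and fix a forgetful strategy under lag 11. When environment moves in round $t\ge12$, the distributions of $a_{t+1},\dots,a_{t+11}$ are already determined by the play up to $q_t$. These actions are independent of each other and of his move. So he knows the probability $x(v)$ that the bit of $v$ is 1, for all $v\in V\cup V'$.

He challenges a variable with $x(v)=0$ if there is one. Otherwise, he challenges an inequality with $\prod_Xx(v)\le\prod_Yx(v)$ if there is one. Under either kind of challenge, she wins with at most the probability with which she loses.

She never wins by playing *end* unchallenged, because the vectors $-\log x$ along her path would form a run. So she wins with probability at most $1/2$. ∎

## 6 Conclusion

Randomization breaks the correspondence between games under delayed control and delay games. We have shown that two of its main consequences, decidability under all delays and an exponential decisive delay, nevertheless hold for qualitative questions about values. For controllers with perfect recall, this applies to value 1 in reachability and Büchi games, and to positive value in safety and co-Büchi games.

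Both results are close to undecidability. The first fails if controller forgets her pending actions. The second fails for co-Büchi games if the guaranteed probability has to be independent of the delay.

Our arguments do not cover value 1 for co-Büchi games, positive value for Büchi games, or either question for general parity conditions.
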